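# Lower Bounds for Linear Systems and Eigenvectors: Krylov Methods Are Optimal under Adaptive Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The product of a $d\times d$ matrix $A$ with a vector is a bundle of $d$ linear measurements of $A$. Can an algorithm do better by choosing each measurement separately? We study randomized algorithms that adaptively query exact values $\operatorname{tr}(S^\top A)$ for arbitrary matrices $S$. Solving a linear system with condition number $\kappa$ to accuracy $\varepsilon$ takes $\Theta(d\sqrt\kappa\log(1/\varepsilon))$ measurements if $A$ is positive definite, and $\Theta(d\kappa\log(1/\varepsilon))$ in general, once $d\ge\operatorname{poly}(\kappa)\log(1/\varepsilon)$. Finding a vector whose Rayleigh quotient is within $\delta$ of the top eigenvalue takes $\Theta(d\log d/\sqrt\delta)$ measurements once $d\ge\operatorname{poly}(1/\delta)$. Krylov methods, known to be optimal among matrix–vector algorithms, are therefore optimal among all algorithms that use linear information. The proofs resemble a stage argument from zeroth-order optimization, in which every direction of a hidden chain costs $\Omega(d)$ scalar replies.

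## 1 Introduction

Large linear systems and eigenvalue problems are usually solved by Krylov methods, which see the matrix only through products with vectors. Traub and Woźniakowski (1984) began the study of whether this information is the best possible. Within the matrix–vector model the answer is yes, for deterministic algorithms (Chou, 1987; Nemirovsky, 1992) and for randomized ones (Simchowitz et al., 2018; Dereziński et al., 2026).

Many algorithms lie outside that model. Gauss–Seidel and Kaczmarz iterations read one coordinate of $Ax$ and change $x$ before reading the next. Sketching methods read $u^\top Av$, or $\operatorname{tr}(S^\top A)$ for a matrix $S$ of full rank. All of them make *linear measurements* of $A$, and $k$ Krylov steps use $dk$ such measurements. Can the same progress be made with far fewer?

Matrix–vector lower bounds do not answer this question. Simulating even one rank-one measurement takes a whole product, so the factor $d$ is lost. Known bounds for general measurements restrict the number of adaptive rounds (Li and Woodruff, 2016; Kacham and Woodruff, 2023). For fully adaptive exact measurements, we know of no earlier bound superlinear in $d$ for the approximation problems considered here. We prove that in high dimension

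$$
\boxed{\;N_{\rm pd}=\Theta\Big(d\sqrt\kappa\log\tfrac1\varepsilon\Big),\qquad N_{\rm gen}=\Theta\Big(d\kappa\log\tfrac1\varepsilon\Big),\qquad N_{\rm eig}=\Theta\Big(\frac{d\log d}{\sqrt\delta}\Big)\;}
$$

for positive definite systems, general systems, and the top eigenvector. Table 1 places these bounds next to the closest earlier ones.

**Table 1.** D and R denote deterministic and randomized algorithms. Bold rows are new.

| Problem | Query | Alg. | Lower bound | Matched |
|---|---|---|---|---|
| **Positive definite systems, Theorem 3.1** | any linear measurement | R | $\Omega(d\sqrt\kappa\log\frac1\varepsilon)$ | yes |
| **General systems, Theorem 3.1** | any linear measurement | R | $\Omega(d\kappa\log\frac1\varepsilon)$ | yes |
| **Top eigenvector, Theorem 3.3** | any linear measurement | R | $\Omega(d\log d/\sqrt\delta)$ | yes |
| Positive definite systems (Nemirovsky, 1992) | product | D | $\Omega(\sqrt\kappa\log\frac1\varepsilon)$ | yes |
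| General systems (Dereziński et al., 2026) | product | R | $\Omega(\kappa\log\frac1\varepsilon)$ | yes |
| Top eigenvector (Simchowitz et al., 2018) | product | R | $\Omega(\log d/\sqrt\delta)$ | yes |
| Spike recovery (Kacham and Woodruff, 2023) | batch of $d^{2-\Omega(1)}$ measurements | R | $\Omega(\log d/\log\log d)$ | up to $\log\log d$ |

Our starting point is the work of Peng, Tang and Jia (2026) on nonconvex zeroth-order optimization. They cut a run into stages of $\Omega(d)$ exact scalar replies and show that a stage uncovers only one direction of a hidden chain. The cost is then the dimension times the length of the chain. They also use the fact that orthonormal directions share one trace budget. Both ideas have analogues for the chain of Krylov directions of a random matrix.

Why is a different argument needed? Their resisting oracle keeps the next direction orthogonal to the pending queries, and a full-rank measurement involves every direction at once. The oracle also needs a deterministic opponent. Indeed, they show that a randomized method solves one of their chains, of length $m$, with $\widetilde O(d\sqrt m)$ replies, so the product formula can fail. We replace exact orthogonality by a contraction. The squares of the measurement matrices of one stage have total trace at most $d/64$. This keeps adaptivity within the stage from amplifying progress by more than a constant factor.

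**Contributions.**

- **Linear systems.** We determine the measurement complexity of positive definite and general systems up to constants (Theorem 3.1). The accuracy may be exponentially small in $d$. For a fixed large $\kappa$, the bounds match at every accuracy (Corollary 3.2).
- **Eigenvectors.** The Lanczos method with a random start is optimal, including its factor $\log d$ (Theorem 3.3).
- **Gradient projections.** On convex quadratics, directional derivatives charged by rank give randomized methods no worst-case advantage over full gradients (Corollary 3.4).

## 2 Setting

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For real matrices $\langle S,A\rangle=\operatorname{tr}(S^\top A)$, and for vectors $\langle a,b\rangle=a^*b$.

**Oracle and costs.** At each call the algorithm chooses $S\in\mathbb R^{d\times d}$, as a measurable function of its seed and the earlier replies, and receives the real number $\langle S,A\rangle$. Computation is free. The complexity of a problem is the least $N$ such that some algorithm makes at most $N$ calls on every run and succeeds with probability at least $2/3$ on each instance.

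**Problems.** In a linear system, a unit vector $b$ is known and the singular values of $A$ lie in $[1/\kappa,1]$. The goal is a vector $\hat x$ with

$$|\hat x-A^{-1}b|\le\varepsilon\kappa. \tag{1}$$

The complexity is $N_{\rm gen}$ in general and $N_{\rm pd}$ when $A$ is symmetric positive definite. Relative residual at most $\varepsilon$ implies (1). So does relative error at most $\varepsilon$ in the Euclidean norm or, for positive definite $A$, in the energy norm. Our upper bounds achieve these stronger criteria, so the results hold for each of them.

In the eigenvector problem, $0\preceq A\preceq I$, and the goal is a unit vector $\hat v$ with $\hat v^\top A\hat v\ge\lambda_1(A)-\delta$. Its complexity is $N_{\rm eig}$.

### 2.1 Comparison with prior query models

- **Products.** Each of $Ax$ and $A^\top x$ costs $d$ calls. Dividing our bounds by $d$ recovers the matrix–vector bounds of Table 1 in high dimension.
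- **Entries and bilinear queries.** An entry of $A$, or a value $u^\top Av$, is one call with $S$ of rank one.
- **Rank-priced gradient projections.** The oracle of Peng et al. (2026) returns $(f(x),V^\top\nabla f(x))$ at cost $1+\operatorname{rank}V$. For $f(x)=\frac12x^\top Ax-b^\top x$, that many measurements of $A$ determine the reply.

## 3 Main Results

Throughout, $c$ and $C$ are positive absolute constants.

**1. Linear systems.**

**Theorem 3.1 (Cost of a linear system).** If $\kappa\ge C$, $0<\varepsilon\le c$ and $d\ge C\kappa^{10}$, then

$$c\,d\min\Big\{\sqrt\kappa\log\tfrac1\varepsilon,\ \frac d{\kappa^{10}}\Big\}\le N_{\rm pd}\le C\,d\min\Big\{\sqrt\kappa\log\tfrac1\varepsilon,\ d\Big\},$$

$$c\,d\min\Big\{\kappa\log\tfrac1\varepsilon,\ \frac d{\kappa^{10}}\Big\}\le N_{\rm gen}\le C\,d\min\Big\{\kappa\log\tfrac1\varepsilon,\ d\Big\}.$$

The second lower bound already holds for symmetric indefinite matrices.

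The upper bounds are classical. One runs Chebyshev iteration, on the normal equations in the general case, or reads all entries (Saad, 2003).

**Corollary 3.2 (Every accuracy).** For each fixed $\kappa\ge C$, all large $d$ and all $0<\varepsilon\le c$, both complexities are $\Theta(d\min\{\log(1/\varepsilon),d\})$, with constants depending only on $\kappa$.

Each further digit thus costs $\Omega(d)$ measurements, until reading the whole matrix is as cheap.

**2. The top eigenvector.**

**Theorem 3.3 (Cost of an eigenvector).** If $0<\delta\le c$ and $d\ge C\delta^{-5}$, then

$$c\,\frac{d\log d}{\sqrt\delta}\le N_{\rm eig}\le C\,\frac{d\log d}{\sqrt\delta}.$$

The lower bound holds under the promise $\lambda_1(A)-\lambda_2(A)\ge2\delta$.

The upper bound is the analysis of the Lanczos method by Kuczyński and Woźniakowski (1992).

**3. Convex quadratics.**

**Corollary 3.4 (Gradient projections).** Let $\kappa\ge C$, $0<\varepsilon\le c$ and $d\ge C\kappa^{11}\log(1/\varepsilon)$. On strongly convex quadratics with condition number at most $\kappa$, the randomized rank-priced cost of reaching $f(\hat x)-\min f\le\varepsilon^2(f(0)-\min f)$ is $\Theta(d\sqrt\kappa\log(1/\varepsilon))$.

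The target is relative error $\varepsilon$ in the energy norm, so this follows from Theorem 3.1 and Section 2.1.

## 4 Proof Mechanisms

Both lower bounds use a Gaussian symmetric matrix $W$ of size $n\asymp d$ and a small parameter $\gamma$. It is of order $\kappa^{-1/2}$, $\kappa^{-1}$ or $\sqrt\delta$ in the three problems. We show that a stage of $n/64$ measurements changes a measure of progress by a factor of at most $1+O(\gamma)$.

### 4.1 Only one link of the chain is exposed

The solution of $(z-W)x=u$ is close to a geometric series in the Lanczos vectors of $u$, with ratio of modulus $1-\gamma$. Let $m$ and $v$ be the posterior mean and total variance of $x$. Let $D$ be the posterior variance of $Wm$, which plays the role of the next link. For *every* subspace of measurements of moderate dimension, integration by parts gives $D\approx2\gamma v$ (Lemma B.2).

### 4.2 A stage has a trace budget

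Orthonormalize the measurement matrices $S_j$. Those of one stage satisfy $\sum_j\operatorname{tr}S_j^2\le n/64$. The change $y$ of the posterior mean during the stage solves an approximate linear equation. Its source term has size $O(\sqrt D)$, and the trace budget bounds its feedback term by $|y|/3$. Hence $|y|^2=O(D)=O(\gamma v)$ (Lemma B.3).

### 4.3 Exponentially small errors

These estimates have additive errors proportional to the size of the right-hand side. We therefore let the algorithm compute the residual of the posterior mean at regular intervals, and we restart the analysis on that residual. This raises the cost by a constant factor and makes the errors relative (Proposition B.4).

### 4.4 The eigenvector bound

Here a spike $X=uu^\top$ is planted in $W$, and the posterior is no longer Gaussian. A transport inequality couples $X$ with a spike $Y$ that is independent of the transcript. Its constant is sharp enough to force all but an $O(\gamma)$ fraction of the energy of $X-Y$ into the subspace already measured. The remainder is the exposed link. A second coupling and the trace budget give the contraction (Lemma C.2).

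## 5 Related Work

**Matrix–vector lower bounds.** Simchowitz et al. (2018) use the same spiked ensemble and show that each product multiplies the overlap with the spike by $1+O(\gamma)$. Appendix C follows that outline. Their proof uses the fact that a product reveals $W$ on a subspace of $\mathbb R^d$ and leaves a rotation invariant remainder. The Wishart argument of Braverman et al. (2020) and the block Krylov reduction of Chewi et al. (2023) rely on the same structure. General measurements destroy it.

**General measurements.** Rabin (1972) showed that solving a system exactly by scalar products takes order $d^2$ of them. Li and Woodruff (2016) prove a quadratic bound for nonadaptive sketches of the operator norm, and Kacham and Woodruff (2023) trade measurements against rounds. Rashtchian et al. (2020) and Needell et al. (2022) study bilinear queries. Bounding the growth of mutual information from one batch to the next goes back at least to Price and Woodruff (2013).

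**Exact function values.** Wu et al. (2026) and Peng et al. (2026) obtain the product of dimension and chain length for deterministic optimization with nonquadratic objectives. The latter paper also uses stage accounting and a trace budget. We do not invoke its lemmas.

**Random matrix tools.** Deriving resolvent equations from integration by parts and the Poincaré inequality is standard (Pastur and Shcherbina, 2011). Equation (4) below is a form of the matrix Dyson equation (Ajanki et al., 2019), applied here to the posterior of an adaptive algorithm. The restart of Section 4.3 is iterative refinement, used as a proof device.

## 6 Discussion and Open Problems

**Conclusion.** In high dimension, arbitrary linear measurements, full adaptivity and randomness together save only a constant factor over Krylov methods.

**Limitations and open problems.** Our bounds match only when $d$ exceeds a fixed power of $\kappa$ or $1/\delta$. Some condition is necessary, since $d^2$ measurements always suffice, but we have not optimized the exponents or the constants. Whether $\Omega(d^2)$ measurements are needed for positive definite systems at $\kappa=d^2$ and constant accuracy remains open. Theorem 3.3 concerns finding a vector and does not bound the cost of estimating $\lambda_1(A)$ alone.

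## Appendix A. Preliminaries

Let $\sigma^2=2/n$. Let $W$ be the centered Gaussian with covariance $\sigma^2\,\mathrm{Id}$ on the space of real symmetric $n\times n$ matrices with the Frobenius inner product. We fix a sufficiently small absolute constant $c_0$. The constants in $C$ and $O(\cdot)$ within the lemmas do not depend on $c_0$, and $O(\cdot)$ bounds the norm of the term it replaces.

### A.1 Cited facts

- **(F1)** Let $Z$ be a centered Gaussian with covariance $\sigma^2\,\mathrm{Id}$ on a Euclidean space, and let $F$ be real and $K$-Lipschitz. Then $\operatorname{Var}F(Z)\le\sigma^2K^2$ and $\mathbb E[\langle S,Z\rangle F(Z)]=\sigma^2\mathbb E\,\partial_SF(Z)$.
- **(F2)** $\mathbb P(\|W\|\ge2+a)\le2e^{-na^2/4}$ for $a>0$ (Davidson and Szarek, 2001).
- **(F3)** The expected spectral distribution function of $W$ is uniformly within $C/\sqrt n$ of that of the semicircle law on $[-2,2]$ (Bai and Silverstein, 2010, Chapter 8).
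- **(F4)** Let $\pi$ be uniform on the unit sphere of $\mathbb R^n$, $n\ge3$. A $1$-Lipschitz function has variance at most $1/(n-1)$ under $\pi$. Every law $\nu$ on the sphere has a coupling $(w,w')$ with $\pi$ such that $\mathbb E|w-w'|^2\le2\,\mathrm{KL}(\nu\|\pi)/(n-2)$. This is Talagrand's inequality under Ricci curvature $n-2$ (Otto and Villani, 2000). The coupling can be chosen measurably in $\nu$ (Villani, 2009, Corollary 5.22).

### A.2 Transcripts

Our instances are random, so we may fix the seed and consider deterministic algorithms. On a matrix outside the promised class, we stop the algorithm at its budget and let it output anything.

On symmetric inputs only the symmetric part of a query matters. We apply Gram–Schmidt and replace redundant queries by new ones. The queries $S_1,S_2,\ldots$ are then symmetric and orthonormal, and $S_j$ is determined by the first $j-1$ replies. Let $\mathcal F_t$ be generated by the first $t$ replies, let $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$, and let $V_t=\operatorname{span}(S_1,\ldots,S_t)$.

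Suppose that the measured matrix is $W$. Orthogonal components of an isotropic Gaussian are independent. By induction, the replies $\xi_j=\langle S_j,W\rangle$ are therefore independent $N(0,\sigma^2)$ variables, and

$$W=M_t+Z_t,\qquad M_t=\sum_{j\le t}\xi_jS_j,$$

where, given $\mathcal F_t$, the matrix $Z_t$ is a centered Gaussian with covariance $\sigma^2\,\mathrm{Id}$ on $V_t^\perp$.

### A.3 A truncated resolvent

Let $0<\gamma\le10^{-4}$ and $z=\zeta+1/\zeta$, in one of two cases.

- *Real case:* $\zeta=1-\gamma$, so $z=2+\gamma^2/(1-\gamma)$. Put $\Lambda=2\gamma^{-2}$.
- *Imaginary case:* $\zeta=-i(1-\gamma)$, so $z=i\eta$ with $2\gamma\le\eta\le3\gamma$. Put $\Lambda=\gamma^{-1}$.

In both cases the semicircle average of $1/(z-w)$ is $\zeta$, and $2\gamma\le|\zeta|^{-2}-1\le3\gamma$.

Let $\rho(w)=1/(z-w)$ for $|w|\le2+\gamma^2/2$, extended continuously by constants. Then $|\rho|\le\Lambda$, and $\rho$ is $\Lambda^2$-Lipschitz. Put $R=\rho(W)$. On the event

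$$\mathcal G=\{\|W\|<2+\gamma^2/2\}$$

we have $R=(z-W)^{-1}$. The map $W\mapsto R$ is $\Lambda^2$-Lipschitz in the Frobenius norm. Indeed, if symmetric $X,Y$ have eigenpairs $(\alpha_i,a_i)$ and $(\beta_j,b_j)$, then

$$\|\rho(X)-\rho(Y)\|_F^2=\sum_{i,j}|\rho(\alpha_i)-\rho(\beta_j)|^2\langle a_i,b_j\rangle^2\le\Lambda^4\|X-Y\|_F^2.$$

**Lemma A.1 (The prior).** We have $\mathbb ER=\zeta_nI$ with $|\zeta_n-\zeta|\le C\Lambda^2/\sqrt n$. If $\Lambda^2/\sqrt n\le c_0\gamma$ and $u$ is a fixed real unit vector, then with probability at least $0.99$ the event $\mathcal G$ holds and $|u^\top Ru-\zeta|\le\gamma/10$.

*Proof.* Orthogonal invariance makes $\mathbb ER$ scalar. The total variation of $\rho$ is at most $5\Lambda^2$, so (F3) bounds $\zeta_n-\zeta$. By (F1), applied to real and imaginary parts, $u^\top Ru$ has variance at most $4\Lambda^4/n$. Chebyshev's inequality and (F2) finish the proof. ∎

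## Appendix B. The Stage Argument for Linear Systems

Fix an integer $k\ge1$ and consider runs of at most $kn$ measurements of $W$. Assume throughout this appendix that

$$\Lambda^4\mu\le c_0\gamma,\qquad\text{where }\mu=\sqrt{k/n}. \tag{2}$$

In particular $n\ge k\gamma^{-10}/c_0^2$. Below, $\sum_S$ runs over an orthonormal basis of $V_t^\perp$. Define

$$\Gamma_t(K)=\sigma^2\sum_SSKS,\qquad Q_t=\sigma^2\sum_{j\le t}S_j^2,\qquad U_t=\Gamma_t(I)=\big(1+\tfrac1n\big)I-Q_t.$$

The last equality holds because $\mathbb EW^2=(1+1/n)I$. Both $Q_t$ and $U_t$ are positive semidefinite with norm at most $2$. Since $\operatorname{tr}Q_t\le2k$, we have $\|Q_t\|_F\le2\sqrt k$.

Call a time $t$ *regular* if

$$\|M_t\|_F\le2\sqrt k\qquad\text{and}\qquad\mathbb E_t\big[(1+\|W\|)^2\mathbf 1_{\mathcal G^c}\big]\le n^{-2}.$$

At such a time $\|M_t\|\le\mathbb E_t\|W\|\le3$.

With probability at least $1-C/n$, the event $\mathcal G$ holds and all times are regular. For the first condition, $\|M_t\|_F^2$ increases with $t$ and has law $\sigma^2\chi_t^2$, so Chebyshev's inequality applies. For the second, Doob's maximal inequality, Cauchy–Schwarz and (F2) bound the failure probability by $Cn^2e^{-n\gamma^4/32}$, and $n\gamma^4\ge n^{3/5}$. In particular, time $0$ is regular.

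### B.1 Two identities for the posterior

**Lemma B.1 (Averaging over unmeasured directions).** At a regular time,

$$\big(\mathbb E_t\|\Gamma_t(R)-\zeta U_t\|^2\big)^{1/2}\le C\Lambda^2\mu.$$

*Proof.* With $\bar R=\mathbb E_tR$, write

$$\Gamma_t(R)-\zeta U_t=\Gamma_t(R-\bar R)+\Gamma_t(\bar R-\zeta_nI)+(\zeta_n-\zeta)U_t.$$

Lemma A.1 bounds the third term.

The $(a,b)$ entry of $\Gamma_t(R)$ is $\operatorname{tr}(\Gamma_t(e_ae_b^\top)^\top R)$. Moreover,

$$\sum_{a,b}\|\Gamma_t(e_ae_b^\top)\|_F^2=\sigma^4\sum_{S,S'}\langle S,S'\rangle^2=\sigma^4\dim V_t^\perp\le4.$$

Applying (F1) to each entry gives $\mathbb E_t\|\Gamma_t(R-\bar R)\|_F^2\le8\sigma^2\Lambda^4$, which bounds the first term.

For the second term, let $Z'$ be a conditionally independent centered Gaussian with covariance $\sigma^2\,\mathrm{Id}$ on $V_t$. Given $\mathcal F_t$, the matrix $Z'+Z_t$ has the prior law of $W$. Hence

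$$\|\bar R-\zeta_nI\|_F\le\Lambda^2\,\mathbb E_t\|M_t-Z'\|_F\le4\Lambda^2\sqrt k.$$

For real unit vectors $a,b$, Bessel's inequality gives $\sum_S(b^\top Sa)^2\le1$. Thus $0\preceq\Gamma_t(aa^\top)\preceq\sigma^2I$ and $\|\Gamma_t(aa^\top)\|_F\le2/\sqrt n$. For real symmetric $K$ we have $a^\top\Gamma_t(K)a=\langle\Gamma_t(aa^\top),K\rangle$, so $\|\Gamma_t(K)\|\le2\|K\|_F/\sqrt n$. Apply this to the real and imaginary parts of $\bar R-\zeta_nI$. ∎

For an $\mathcal F_t$-measurable $r\in\mathbb C^n$, put $x=Rr$ and

$$m_t=\mathbb E_tx,\qquad v_t(r)=\mathbb E_t|x-m_t|^2,\qquad D_t=\langle m_t,U_tm_t\rangle=\mathbb E_t|Z_tm_t|^2.$$

If $|r|\le1$, then $|x|\le\Lambda$ and $x$ is $\Lambda^2$-Lipschitz in $W$. The covariance $\Sigma_t=\mathbb E_t[(x-m_t)(x-m_t)^*]$ then has trace at most $\Lambda^2$, and (F1) gives

$$\|\Sigma_t\|\le4\Lambda^4/n,\qquad\|\Sigma_t\|_F\le2\Lambda^3/\sqrt n. \tag{3}$$

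**Lemma B.2 (Posterior mean and exposed variance).** Let $t$ be regular, let $|r|\le1$, and put $B_t=\zeta M_t-\zeta^2Q_t$. Then

$$m_t-B_tm_t=\zeta r+O(\Lambda^3\mu), \tag{4}$$

$$D_t=(|\zeta|^{-2}-1)\,v_t(r)+O(\Lambda^4\mu). \tag{5}$$

*Proof.* Drop the index $t$, so that all expectations are conditional on $\mathcal F_t$. On $\mathcal G$,

$$Zx=zx-Mx-r,\qquad\partial_Sx=RSx.$$

Off $\mathcal G$, the first identity has error $O(\Lambda(1+\|W\|))$, and the second has error at most $2\Lambda^2$ almost everywhere. We have $\sigma^2\dim V^\perp\le2n$, and $t$ is regular. Using both identities everywhere therefore changes the first computation below by $O(\Lambda^2/n)$ and the second by $O(\Lambda^3/n)$. The stated errors absorb these terms.

Integration by parts and Lemma B.1 give

$$\mathbb E[Zx]=\sigma^2\sum_SS\,\mathbb E[\partial_Sx]=\mathbb E[\Gamma(R)x]+O(\Lambda^2/n)=\zeta Um+O(\Lambda^3\mu).$$

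Hence $(z-M-\zeta U)m=r+O(\Lambda^3\mu)$. Since $zI-\zeta U=(1/\zeta-\zeta/n)I+\zeta Q$, multiplication by $\zeta$ proves (4).

Next put $e=x-m$ and $v=v(r)$. By (3) and the Frobenius bounds on $M$ and $Q$,

$$\mathbb E\langle e,Me\rangle=O(\Lambda^3\mu),\qquad\mathbb E\langle e,Ue\rangle=v+O(\Lambda^3\mu).$$

We compute $\mathbb E\langle e,Zx\rangle$ in two ways. Since $\mathbb Ee=0$, the formula for $Zx$ gives $zv+O(\Lambda^3\mu)$. Integration by parts gives

$$\begin{aligned}
\sigma^2\sum_S\mathbb E\big[\langle\partial_Sx,Sx\rangle+\langle e,S\partial_Sx\rangle\big]
&=\mathbb E\langle\Gamma(R)x,x\rangle+\mathbb E\langle e,\Gamma(R)x\rangle+O(\Lambda^3/n)\\
&=\bar\zeta\,\mathbb E\langle x,Ux\rangle+\zeta\,\mathbb E\langle e,Ux\rangle+O(\Lambda^4\mu)\\
&=\bar\zeta(D+v)+\zeta v+O(\Lambda^4\mu).
\end{aligned}$$

Thus $\bar\zeta D=(1/\zeta-\bar\zeta)v+O(\Lambda^4\mu)$, which is (5). ∎

### B.2 One stage

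Let $h=\lfloor n/64\rfloor$ and $\tau=\sqrt{c_0}\,\gamma$. Suppose that, given $\mathcal F_s$, a real function $F$ is $5\Lambda^3$-Lipschitz in $W$. By (F1), Chebyshev's inequality and (2),

$$\mathbb P\big(|F-\mathbb E_sF|>\tau\mid\mathcal F_s\big)\le\frac{50\Lambda^6}{n\tau^2}\le\frac{Cc_0}k. \tag{6}$$

The same bound holds with $\mathbb E_tF$ in place of $F$ for $t\ge s$, because conditioning does not increase variance.

**Lemma B.3 (Stage argument).** Let $s$ be regular, let $t=s+h\le kn$, and let $r$ be $\mathcal F_s$-measurable. Outside an event of conditional probability at most $Cc_0/k$, either $t$ is not regular or

$$v_t(r)\ge(1-18\gamma)\,v_s(r)-\frac{\gamma|r|^2}{100}.$$

*Proof.* By homogeneity assume $|r|=1$. Put

$$e=x-m_s,\qquad y=m_t-m_s=\mathbb E_te,\qquad M'=M_t-M_s,\qquad Q'=Q_t-Q_s.$$

The trace budget of the stage gives $\|Q'\|\le\operatorname{tr}Q'=\sigma^2h\le1/32$. It also gives $\|M'\|^2\le\|M'\|_F^2\le2\sigma^2h\le1/16$, except with probability $2/h\le Cc_0/k$.

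We have $\|B_s\|\le5$ and $\|B_s\|_F\le4\sqrt k$. Apply (6) to the conditional expectations at time $t$ of $|e|^2$, $|B_se|$ and $|Z_sm_s|$. Using (3) and $\mathbb E_tZ_s=M'$, we obtain, outside the exceptional events,

$$\mathbb E_t|e|^2\ge v_s(r)-\tau,\qquad|B_sy|\le8\Lambda^2\mu+\tau,\qquad|M'm_s|\le\sqrt{D_s}+\tau.$$

Since $0\preceq Q'\preceq U_s$, we also have $|Q'm_s|^2\le\|Q'\|\langle m_s,Q'm_s\rangle\le D_s/32$.

Suppose that $t$ is regular. Subtracting (4) at time $s$ from (4) at time $t$ gives

$$y=B_sy+(\zeta M'-\zeta^2Q')(m_s+y)+O(\Lambda^3\mu).$$

Therefore

$$\big(1-\tfrac14-\tfrac1{32}\big)|y|\le\big(1+32^{-1/2}\big)\sqrt{D_s}+2\tau+C\Lambda^3\mu.$$

Squaring and using (5) yields

$$|y|^2\le6D_s+C(\tau+\Lambda^3\mu)^2\le18\gamma\,v_s(r)+C\sqrt{c_0}\,\gamma.$$

Finally, $v_t(r)=\mathbb E_t|e|^2-|y|^2$. For small $c_0$ the additive errors total at most $\gamma/100$. ∎

### B.3 Restarting on the residual

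**Proposition B.4 (Resolvent lower bound).** Let $L\ge1$ be an integer, assume (2) with $k=4L$, and fix a real unit vector $u$. If $\hat x\in\mathbb C^n$ is computed from at most $Ln$ adaptive measurements of $W$, then with probability at least $0.99$,

$$|\hat x-Ru|\ge\tfrac14\gamma^{-1/2}e^{-4000\gamma L}.$$

Moreover, $|Ru|^2\le1/\gamma$ with probability at least $0.99$.

*Proof.* We embed the algorithm in a run of $L$ epochs, each consisting of $200$ stages. Epoch $i$ starts at time $s_i=200hi$, and $3n\le200h\le4n$. Put $r_0=u$ and

$$p_i=\mathbb E_{s_i}[Rr_i],\qquad r_{i+1}=r_i-(z-W)p_i,\qquad a_i=v_{s_i}(r_i).$$

In epoch $i$ we measure the complex vector $Wp_i$ with $2n$ calls, perform the next $n$ calls of the algorithm, and pad with arbitrary calls. Thus $r_i$ is $\mathcal F_{s_i}$-measurable, and $\hat x$ is $\mathcal F_{s_L}$-measurable.

*Start.* At time $0$ we have $D_0=(1+1/n)|\zeta_n|^2=|\zeta|^2+O(c_0\gamma)$. Equation (5) gives $1/(4\gamma)\le a_0\le0.6/\gamma$. Since $\mathbb E|Ru|^2=a_0+|\zeta_n|^2$, the last claim follows from (6).

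*Induction.* We discard the events on which $\mathcal G$ fails, some time is not regular, Lemma B.3 fails for $r_i$ in a stage of epoch $i$, or

$$|Rr_i-p_i|^2>a_i+\tau|r_i|^2$$

for some $i<L$. By Lemma B.3 and (6), their total probability is at most $Cc_0$. On the remaining event we show that

$$|r_i|^2\le100a_i\quad(0\le i\le L),\qquad a_{i+1}\ge(1-4000\gamma)a_i\quad(0\le i<L). \tag{7}$$

The first inequality holds for $i=0$. If it holds for $i$, then $200$ applications of Lemma B.3 give

$$v_{s_{i+1}}(r_i)\ge(1-18\gamma)^{200}a_i-200\gamma a_i\ge(1-3800\gamma)a_i.$$

The vectors $Rr_{i+1}$ and $Rr_i-p_i$ agree on $\mathcal G$. Elsewhere they differ by at most $C\Lambda^2(1+\|W\|)|r_i|$. Since $s_{i+1}$ is regular, their conditional standard deviations at that time differ by at most $C\Lambda^2|r_i|/n\le\gamma\sqrt{a_i}$. This proves the second inequality in (7), and in particular $a_{i+1}\ge0.6a_i$.

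On $\mathcal G$ we also have $r_{i+1}=(z-W)(Rr_i-p_i)$ and $\|z-W\|\le5$. Hence

$$|r_{i+1}|^2\le25(1+100\tau)a_i\le50a_i\le100a_{i+1},$$

which completes the induction.

*Output.* On $\mathcal G$, the error $|\hat x-Ru|$ equals

$$F=\Big|Rr_L-\Big(\hat x-\sum_{i<L}p_i\Big)\Big|.$$

Condition on $\mathcal F_{s_L}$ and suppose that $|r_L|^2\le100a_L$. The inner bracket is then fixed, so the conditional mean of $F^2$ is at least $a_L$. By (F1), the conditional variance of $F$ is at most $200\Lambda^4a_L/n\le c_0a_L$. Thus $F\ge\sqrt{a_L}/2$ except with probability $Cc_0$. Finally, (7) gives $a_L\ge e^{-8000\gamma L}/(4\gamma)$. ∎

### B.4 Proof of Theorem 3.1

The vector $Ru$ is too short for criterion (1), so we border the matrix to enlarge it. Let $e_0$ be the first coordinate vector, and put $\theta=u^\top Ru$. By Lemma A.1 and Proposition B.4, with probability at least $0.98$,

$$\mathcal G\text{ holds},\qquad|\theta-\zeta|\le\gamma/10,\qquad|Ru|^2\le1/\gamma. \tag{8}$$

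We describe the two instances on this event.

*Positive definite systems.* Use the real case with $\gamma=\sqrt{30/\kappa}$ and $n=d-1$. Put $H=\gamma^{-2}$ and

$$A_0=\begin{pmatrix}2\gamma^2&-\gamma^{3/2}u^\top\\-\gamma^{3/2}u&K\end{pmatrix},\qquad K=z-W-uu^\top.$$

We have $0.9\gamma\le1-\theta\le1.1\gamma$, and the Sherman–Morrison formula gives

$$K^{-1}=R+\frac{Ruu^\top R}{1-\theta}\succ0,\qquad\|K^{-1}\|\le3.2H,\qquad K^{-1}u=\frac{Ru}{1-\theta}.$$

The Schur complement $\beta=2\gamma^2-\gamma^3\theta/(1-\theta)$ lies in $[0.88\gamma^2,2\gamma^2]$. With $w=(1,\gamma^{3/2}K^{-1}u)$, we have $|w|^2\le2.3$ and

$$A_0^{-1}=(0\oplus K^{-1})+ww^\top/\beta.$$

Hence the spectrum of $A_0$ lies in $[\gamma^2/6,5]$, and $A=A_0/5$, $b=e_0$ is a valid instance.

Write $y=A_0^{-1}e_0=(y_0,y_1)$, so that $y_0=1/\beta$. The two block rows give $y_1=\chi Ru$, where

$$\chi=\frac{\gamma^{3/2}y_0}{1-\theta}=(\gamma^{3/2}+2\gamma^{1/2})\,y_0-\gamma^{-3/2}.$$

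*Indefinite systems.* Use the imaginary case with $\gamma=2/\kappa$ and $n=\lfloor d/2\rfloor-1$. Put $H=\gamma^{-1}$ and

$$\widetilde W=\begin{pmatrix}0&\sqrt\gamma\,u^\top\\\sqrt\gamma\,u&W\end{pmatrix},\qquad A_0=\begin{pmatrix}-\widetilde W&-\eta I\\-\eta I&\widetilde W\end{pmatrix}.$$

The square of $A_0$ consists of two diagonal blocks $\widetilde W^2+\eta^2I$, so its singular values lie in $[2\gamma,3]$. Thus $A=A_0/3$, $b=e_0$ is a valid instance, after appending a diagonal entry $1$ if $d$ is odd.

The two halves of $A_0^{-1}e_0$ are the real and imaginary parts of $y=(i\eta-\widetilde W)^{-1}e_0=(y_0,y_1)$. Here

$$y_1=\chi Ru,\qquad\chi=\sqrt\gamma\,y_0,\qquad|y_0|=|i\eta-\gamma\theta|^{-1}\ge H/4.$$

*Decoding.* In both cases $|\chi|\ge\sqrt\gamma H/5$, and $\chi$ is a known affine function of $y_0$ with slope at most $3\sqrt\gamma$. An output satisfying (1) yields $\hat y$ with $|\hat y-y|\le6\varepsilon H$. Evaluating the affine function at $\hat y_0$ gives $\hat\chi$ with $|\hat\chi-\chi|\le18\varepsilon\sqrt\gamma H$. For $\varepsilon\le1/180$ we get $|\hat\chi|\ge\sqrt\gamma H/10$, and

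$$\Big|\frac{\hat y_1}{\hat\chi}-Ru\Big|\le\frac{|\hat y_1-y_1|+|\hat\chi-\chi|\,|Ru|}{|\hat\chi|}\le240\,\varepsilon\,\gamma^{-1/2}.$$

The matrix $A$ is a known affine function of $W$, so each measurement of $A$ costs one measurement of $W$. By (8), a correct algorithm with at most $Ln$ calls achieves the last bound with probability at least $0.98\cdot\frac23$. This contradicts Proposition B.4 for every integer $L\ge1$ with

$$L<\frac{\log(1/(960\varepsilon))}{4000\gamma}\qquad\text{and}\qquad4L\le c_0^2\gamma^2\Lambda^{-8}n.$$

The factor $\gamma^2\Lambda^{-8}$ has order $\kappa^{-9}$ in the real case and $\kappa^{-10}$ in the imaginary case. The hypotheses of the theorem make $L=1$ admissible. Taking the largest admissible $L$ proves both lower bounds. ∎

## Appendix C. The Eigenvector Lower Bound

Let $n=d$, $\gamma=\sqrt{28\delta}$ and $\lambda=1+2\gamma$. The hypotheses of Theorem 3.3 ensure that $\gamma\le10^{-4}$ and $n\ge4\gamma^{-10}/c_0^2$. Let $u$ be uniform on the sphere and independent of $W$, and put $X=uu^\top$. The algorithm measures $W+\lambda X$. By Appendix A.2, applied conditionally on $u$, its replies have the law of

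$$\xi_j=\lambda\langle S_j,X\rangle+\sigma g_j,$$

where the $g_j$ are standard Gaussians, independent of each other and of $u$. Let $P_t$ be the orthogonal projection onto $V_t$.

### C.1 A capped experiment

We run the same algorithm on the replies $\xi_j=\lambda\alpha_j+\sigma g_j$. Here $\alpha_j$ has the sign of $\langle S_j,X\rangle$, and its magnitude is defined by

$$\sum_{j\le t}\alpha_j^2=\min\big\{\|P_tX\|_F^2,\tfrac1{256}\big\}\qquad\text{for all }t.$$

Then $|\alpha_j|\le|\langle S_j,X\rangle|$, and $\alpha_j$ is determined by $u$ and the first $j-1$ replies. Until Section C.3, all quantities refer to this capped experiment.

Put $\Phi_t=\mathbb E\sum_{j\le t}\alpha_j^2$. With the same $u$ and $g_j$, the two experiments agree until the cap is exceeded. By Markov's inequality, they agree up to time $t$ except with probability $256\Phi_t$.

Write $\mathsf I$ for mutual information. Comparing $N(\lambda\alpha_j,\sigma^2)$ with $N(0,\sigma^2)$ gives $\mathsf I(u;\xi_j\mid\mathcal F_{j-1})\le\lambda^2\mathbb E\alpha_j^2/(2\sigma^2)$. By the chain rule,

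$$\mathsf I(u;\mathcal F_t\mid\mathcal F_s)\le\frac{n\lambda^2}4(\Phi_t-\Phi_s). \tag{9}$$

**Lemma C.1 (An independent copy).** Let $w$ be uniform on the sphere, possibly dependent on the transcript. There is a uniform $w'$, generated from $(w,\mathcal F_t)$ and fresh randomness, that is independent of $\mathcal F_t$ and satisfies

$$\mathbb E|w-w'|^2\le\frac{2\,\mathsf I(w;\mathcal F_t)}{n-2}.$$

If $P$ is an $\mathcal F_t$-measurable orthogonal projection of rank $q$ on the symmetric matrices, then $\mathbb E\|P(w'w'^\top)\|_F^2\le(2q+n)/n^2$.

*Proof.* Apply (F4) to the law of $w$ given $\mathcal F_t$ and average. For the second claim, a symmetric $S$ with $\|S\|_F=1$ satisfies

$$\mathbb E(w'^\top Sw')^2=\frac{2+(\operatorname{tr}S)^2}{n(n+2)}.$$

Sum over an orthonormal basis of the range of $P$, and use $\sum(\operatorname{tr}S)^2\le\|I\|_F^2=n$. ∎

### C.2 One stage

**Lemma C.2 (Stage argument).** Let $k\ge1$, $h=\lfloor n/64\rfloor$ and $t=s+h\le kn$. Then

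$$\Phi_t\le(1+48\gamma)\Phi_s+\frac{Ck}{\gamma n}.$$

*Proof.* For a random scalar, vector or matrix, let $\|\cdot\|_2$ be the root mean square of its Euclidean or Frobenius norm. Note that $\lambda^2n/(n-2)\le1+5\gamma$.

*The exposed part.* Apply Lemma C.1 to $u$ at time $s$. Call the copy $w$, and put $Y=ww^\top$. Since $\|X-Y\|_F^2=2-2\langle u,w\rangle^2\le2|u-w|^2$, inequality (9) gives

$$\|X-Y\|_2^2\le(1+5\gamma)\Phi_s.$$

On the other hand, $\|P_sX\|_2\ge\sqrt{\Phi_s}$ and $\|P_sY\|_2\le\nu:=\sqrt{3k/n}$. Hence $\|P_s(X-Y)\|_2^2\ge\Phi_s-2\nu\sqrt{\Phi_s}$. By Pythagoras,

$$\|(\mathrm{Id}-P_s)(X-Y)\|_2^2\le5\gamma\Phi_s+2\nu\sqrt{\Phi_s}\le6\gamma\Phi_s+\frac{3k}{\gamma n}. \tag{10}$$

*The feedback.* Put $P=P_t-P_s$ and $\Delta=\Phi_t-\Phi_s$. The sum of $\alpha_j^2$ over the stage is at most $\min\{\|PX\|_F^2,1/256\}$. Therefore

$$\sqrt\Delta\le\|(\mathrm{Id}-P_s)(X-Y)\|_2+\big\|\min\{\|PY\|_F,\tfrac1{16}\}\big\|_2. \tag{11}$$

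The vector $w$ is independent of $\mathcal F_s$, and given $(u,\mathcal F_s)$ it is independent of $\mathcal F_t$. Data processing gives $\mathsf I(w;\mathcal F_t)\le\mathsf I(u;\mathcal F_t\mid\mathcal F_s)$. Apply Lemma C.1 to $w$ at time $t$. By (9), we obtain $w=w'+p$, with $w'$ uniform and independent of $\mathcal F_t$, and $\|p\|_2^2\le\Delta$.

Let $T(w')$ be the $n\times h$ matrix with columns $S_jw'$ for $s<j\le t$. Expand $Y=(w'+p)(w'+p)^\top$ and use $\min\{|p|^2,1/16\}\le|p|/4$. This gives

$$\min\{\|PY\|_F,\tfrac1{16}\}\le\|P(w'w'^\top)\|_F+2\|T(w')\|\,|p|+\tfrac14|p|. \tag{12}$$

Condition on $\mathcal F_t$. The trace budget of the stage gives

$$\mathbb E_t\|T(w')\|^2\le\frac1n\sum_{s<j\le t}\operatorname{tr}S_j^2\le\frac1{64}.$$

The map $w'\mapsto\|T(w')\|$ is $1$-Lipschitz, because $\|\sum_ja_jS_j\|\le|a|$ for all $a\in\mathbb R^h$. By (F4), $\|T(w')\|\le\frac18+\omega$ for some $\omega\ge0$ with $\mathbb E\omega^2\le1/(n-1)$. Since $|p|\le2$, the right side of (12) has root mean square at most $\frac12\sqrt\Delta+C/\sqrt n$.

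Substituting this and (10) into (11) yields

$$\tfrac12\sqrt\Delta\le\Big(6\gamma\Phi_s+\frac{3k}{\gamma n}\Big)^{1/2}+\frac C{\sqrt n}.$$

Squaring proves the lemma. ∎

### C.3 Proof of Theorem 3.3

*Success forces overlap.* Apply Lemma A.1 in the real case, conditionally on $u$. With probability at least $0.99$, the event $\mathcal G$ holds and $\theta=u^\top Ru\ge1-1.1\gamma>1/\lambda$. The vector $y=Ru$ then satisfies

$$y^\top(z-W-\lambda X)y=\theta-\lambda\theta^2<0.$$

So the top eigenvalue of $W+\lambda X$ exceeds $z\ge2+\gamma^2$. By interlacing, the second is at most $2+\gamma^2/2$. Thus $A=(W+\lambda X+3I)/7$ satisfies $0\preceq A\preceq I$ and has gap at least $\gamma^2/14=2\delta$.

A successful output $\hat v$ obeys

$$2+\tfrac34\gamma^2\le\hat v^\top(W+\lambda X)\hat v\le2+\tfrac12\gamma^2+\lambda\langle\hat v,u\rangle^2.$$

A correct algorithm therefore has $\langle\hat v,u\rangle^2\ge\gamma^2/5$ with probability at least $0.66$.

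*Few stages give little overlap.* Let $J=\lfloor\log n/(200\gamma)\rfloor$, and suppose that the algorithm makes at most $q=Jh$ calls. Iterating Lemma C.2 with $k=J$ gives

$$\Phi_q\le\frac{CJ}{\gamma^2n}\,e^{48\gamma J}\le\frac{C\log n}{\gamma^3n^{3/4}}.$$

Let $w$ be the copy of $u$ from Lemma C.1 at time $q$. In the capped experiment, $|\langle\hat v,u\rangle|\le|\langle\hat v,w\rangle|+|u-w|$, so (9) gives $\mathbb E\langle\hat v,u\rangle^2\le2/n+2\Phi_q$. In the true experiment we conclude that

$$\mathbb P\big(\langle\hat v,u\rangle^2\ge\gamma^2/5\big)\le256\Phi_q+\frac{10}{\gamma^2}\Big(\frac1n+\Phi_q\Big)\le\frac{C\log n}{n^{1/4}},$$

where we used $\gamma^{-5}\le\sqrt n$. For large $n$ this is below $0.66$. Hence

$$N_{\rm eig}>Jh\ge c\,\frac{d\log d}{\sqrt\delta}.\qquad∎$$
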